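# THE OSCILLATION OF EMPIRICAL PROCESSES ALONG OPTIMAL GRIDS

Claude

*Autonomous unpublished manuscript*

> Under Stute's conditions on $a_n$, the largest standardized increment of the uniform empirical process along a nonrandom grid with cells of order $a_n$ is asymptotic to $\sqrt{2\ln a_n^{-1}}$. We determine, almost surely, how far it can be reduced by choosing the grid after seeing the sample. If the cell lengths may vary between $\underline c a_n$ and $\bar c a_n$, where $\underline c<\bar c$, the best grid gains exactly the factor $(2+\frac12\ln(\bar c/\underline c))^{-1/2}$. If only an upper bound $n^{-\lambda}$, $0<\lambda<1$, is imposed, the optimal value converges to the largest zero of the parabolic cylinder function $D_{1/(1-\lambda)}$. For a density $f$ which is positive and continuously differentiable near a compact interval, the least uniform error there of any histogram is $(\max|ff'|^{1/3}+o(1))(\ln n/n)^{1/3}$, and a data-driven grid attains this value.

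*AMS subject classifications:* Primary 60F15, 60G17; secondary 62G07.
*Key words and phrases:* Empirical process, oscillation, random grid, square root boundary, histogram.

## 0. Introduction and Main Results

Consider independent observations with a common distribution function (d.f.) $F$. Let $F_n$ be the empirical d.f. of the first $n$, and put $\beta_n=n^{1/2}(F_n-F)$. When $F$ is uniform on $[0,1]$ we write $\alpha_n$ for $\beta_n$. For a function $g$ and an interval $I=(u,t]$, put $g(I)=g(t)-g(u)$ and $|I|=t-u$. A *grid* of a compact interval $J$ is a finite increasing sequence $x_0<\dots<x_m$ running from one end of $J$ to the other. We identify it with its set of *cells* $(x_{i-1},x_i]$.

Stute (1982) calls $a_n\downarrow0$ a *bandsequence* if

$$na_n\uparrow\infty,\qquad \ln a_n^{-1}=o(na_n),\qquad \ln a_n^{-1}/\ln\ln n\to\infty .$$

For such a sequence and $0<\underline c\le\bar c<\infty$ he proved that

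$$\lim_{n\to\infty}\ \sup_{\underline ca_n\le|I|\le\bar ca_n}\frac{|\alpha_n(I)|}{\sqrt{2|I|\ln a_n^{-1}}}=1\qquad\mathbb P\text{-a.s.}\tag{0.1}$$

The proof of his Lemma 2.9 shows that the limit is already reached on the cells of any nonrandom grid with these lengths. His Theorems 4.1 and 4.2 give the same constant for histograms on equidistant grids and on grids of equally spaced order statistics. He also points out that, apart from logarithms, the equidistant histogram is limited to the rate $n^{-1/3}$.

We ask how much can be gained from a grid which depends on the sample in an arbitrary way. Let $\Pi(b,a)$ be the set of grids of $[0,1]$ with all cell lengths in $[b,a]$, and define

$$M_n(b,a)=\inf_{\pi\in\Pi(b,a)}\ \max_{I\in\pi}\frac{|\alpha_n(I)|}{\sqrt{|I|}}.$$

**THEOREM 0.1.** *For each bandsequence and all $0<\underline c<\bar c<\infty$,*

$$\lim_{n\to\infty}\frac{M_n(\underline ca_n,\bar ca_n)}{\sqrt{2\ln a_n^{-1}}}=\Big(2+\frac12\ln\frac{\bar c}{\underline c}\Big)^{-1/2}\qquad\mathbb P\text{-a.s.}$$

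Thus any fixed amount of freedom in the cell lengths, however small, lowers the constant from $1$ to less than $1/\sqrt2$. When the lengths may vary by a power of $n$, the logarithm disappears. For $\nu\ge1$ let $z(\nu)$ be the largest zero of the parabolic cylinder function $D_\nu$. For integer $\nu$ this is the largest zero of the Hermite polynomial $He_\nu$.

**THEOREM 0.2.** *Let $0<\lambda<\mu\le1$. Suppose that $a_n=n^{-\lambda+o(1)}$, $b_n\ge0$ and $\max(b_n,1/n)=n^{-\mu+o(1)}$. Then*

$$\lim_{n\to\infty}M_n(b_n,a_n)=z\Big(\frac{\mu}{\mu-\lambda}\Big)\qquad\mathbb P\text{-a.s.}$$

*In particular, $M_n(0,n^{-\lambda})\to z(1/(1-\lambda))$ with probability one.*

For example, $M_n(0,n^{-1/2})\to1$ and $M_n(0,n^{-2/3})\to\sqrt3$.

In the third result the grid is unrestricted. The histogram belonging to a grid $\pi$ of $J$ is the function $f_{n,\pi}$ which equals $F_n(I)/|I|$ on each cell $I$. For a positive continuous weight $w$ on $J$ and $f=F'$, put

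$$\Delta_n(\pi)=\max_{I\in\pi}\ \sup_{t\in I}\frac{|f_{n,\pi}(t)-f(t)|}{w(t)} .$$

**THEOREM 0.3.** *Let $f$ be positive and continuously differentiable in a neighborhood of the compact interval $J$. Then, with the infimum taken over all grids of $J$,*

$$\lim_{n\to\infty}\Big(\frac n{\ln n}\Big)^{1/3}\inf_\pi\Delta_n(\pi)=\max_{t\in J}\frac{|f(t)f'(t)|^{1/3}}{w(t)}\qquad\mathbb P\text{-a.s.}$$

*There are grids $\hat\pi_n$, depending only on the sample, $J$ and $w$, such that for every such $f$ the same limit holds with $\Delta_n(\hat\pi_n)$ in place of the infimum.*

So not even a grid chosen with knowledge of $f$ can remove the logarithm, unless $f$ is constant on $J$. To compare constants, suppose that $f'\neq0$ and take $w=|ff'|^{1/3}$, so that the limit is $1$. Balancing the bias against the stochastic term of Stute's theorem leads to the value $(9/4)^{1/3}$; see also Freedman and Diaconis (1981) on equidistant grids. The Grenander estimator of a smooth decreasing density is a histogram on a random grid, and Durot, Kulikov and Lopuhaä (2012) showed that its constant, in probability and away from the boundary, is $2^{1/3}$.

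Later work on (0.1) includes the functional versions of Deheuvels and Mason (1992) and Mason (2004), which we shall use. For random grids, Lugosi and Nobel (1996) give general consistency conditions, and Li, Munk, Sieling and Walther (2020) select a histogram by means of multiscale constraints. As far as we know, the optimum over all grids has not been determined before in any of the three settings.

Several of our tools are borrowed. Exponents for square root boundaries govern the exceptional points of Brownian motion studied by Davis (1983) and Greenwood and Perkins (1983). The barriers of Section 3 are relatives of points of increase (Dvoretzky, Erdős and Kakutani (1961), Peres (1996)). Removing sparse defects scale by scale is a familiar device, found for instance in Gács (1986). The triangular perturbation of Section 4 is the extremal function of the minimax theory of Korostelev (1993), although here the density is fixed and the perturbation is produced by the sample.

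Section 1 collects known facts. The three theorems are proved in Sections 2, 3 and 4.

## 1. Three Auxiliary Lemmas

The *energy* of an absolutely continuous function $g$ on an interval is $e(g)=\int g'^2$. Given a bandsequence, put

$$G_n=\beta_n\big/\sqrt{2a_n\ln a_n^{-1}},\qquad G_{n,t}(s)=G_n(t+a_ns).$$

**LEMMA 1.1.** *Suppose that $f=F'$ is positive and continuous in a neighborhood of $J$, or that $F$ is uniform, $J=[0,1]$ and $f=1$. Let $L>0$. Each of the following holds with probability one.*

(a) *Let $\varepsilon>0$. For all large $n$, all $t\in J$ and all intervals $V\subset[-L,L]$ with $t+a_nV\subset J$, there is a function $g$ on $V$ with $e(g)\le f(t)$ and $\sup_{I\subset V}|G_{n,t}(I)-g(I)|\le\varepsilon$.*

(b) *Let $t_0$ be interior to $J$, and let $g$ on $[-L,L]$ satisfy $e(g)\le f(t_0)$. There are random $t_n\to t_0$ with $\sup_{I\subset[-L,L]}|G_{n,t_n}(I)-g(I)|\to0$.*

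(c) *For fixed $t\in J$, the oscillation of $G_n$ on $J\cap[t-La_n,t+La_n]$ tends to zero.*

Parts (a) and (b) are the functional law of Deheuvels and Mason (1992) and Mason (2004), applied with bands $2La_n$. For (b) one applies it on countably many intervals shrinking to $t_0$. By the law of the iterated logarithm for the tail empirical process (Mason (1988)) and a rotation of the uniform sample, the oscillation of $\beta_n$ in (c) is $O(\sqrt{a_n\ln\ln n})$. The last condition on a bandsequence then gives (c).

Throughout, $W$ is a standard Brownian motion. The function $z$ is an increasing homeomorphism of $[1,\infty)$ onto $[0,\infty)$. Denote its inverse by $\nu(\cdot)$, and note that $\nu(c)>1$ for $c>0$.

**LEMMA 1.2.** *For $c>0$ and $A>0$, as $T\to\infty$,*

$$\mathbb P(W(t)>c\sqrt t\ \text{ for }1\le t\le T)=T^{-\nu(c)/2+o(1)},\tag{1.1}$$

$$\mathbb P(W(t)>c\sqrt t-A\ \text{ for }0\le t\le T)\ge T^{-\nu(c)/2+o(1)}.\tag{1.2}$$

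Relation (1.1) is classical; see Sato (1977) and Uchiyama (1980). The number $\nu(c)/2$ is the principal Dirichlet eigenvalue on $(c,\infty)$ of the Ornstein–Uhlenbeck process $e^{-s/2}W(e^s)$. Relation (1.2) follows from (1.1), because the conditions on $[0,1]$ and on $[1,T]$ are positively correlated by Slepian's inequality.

**LEMMA 1.3.** *For every $k$, with probability $1-O(T^{-k})$,*

$$|W(I)|\le\sqrt{\max(|I|,1)}\,\ln T\qquad\text{for all }I\subset[0,T].\tag{1.3}$$

PROOF. Each $I$ is the union of an interval with integer end points and at most two pieces of intervals $[j,j+1]$. By the normal tail bound and the reflection principle, (1.3) fails with probability $O(T^2\exp(-(\ln T)^2/72))$. □

## 2. Grids with Cells of Comparable Length

We first compute the energy needed to obstruct every step from a given point in one direction.

**LEMMA 2.1.** *Let $0<u<v$. Let $\varphi\in C^2[u,v]$ be positive, nondecreasing and concave, with $\varphi'(u)\le\varphi(u)/u$. If $g$ is absolutely continuous on $[0,v]$, $g(0)=0$ and $|g|\ge\varphi$ on $[u,v]$, then*

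$$e(g)\ge\frac{\varphi(u)^2}{u}+\int_u^v\varphi'(s)^2\,ds.$$

PROOF. By continuity we may assume $g\ge\varphi$ on $[u,v]$. Extend $\varphi$ linearly to $[0,u]$ with $\varphi(0)=0$, and put $h=g-\varphi$. Then

$$\int_0^vh'\varphi'=h(u)\Big(\frac{\varphi(u)}u-\varphi'(u+)\Big)+h(v)\varphi'(v)-\int_u^vh\varphi''\ge0.$$

Hence $e(g)\ge e(\varphi)$, which is the assertion. □

The next lemma shows that twice this energy is needed to obstruct a whole grid. In each window we start at a point which halves the energy and build the grid outwards in both directions.

**LEMMA 2.2.** *In the setting of Lemma 1.1, let $0<\underline c<\bar c$, and let $\varphi$ be continuous on $J\times[\underline c,\bar c]$ with $\varphi(\cdot,\underline c)>0$. Suppose that, for every $t\in J$ and every $g$ on $[0,\bar c]$ with $g(0)=0$,*

$$e(g)\le f(t)/2\quad\Longrightarrow\quad|g(\ell)|\le\varphi(t,\ell)\ \text{ for some }\ell\in[\underline c,\bar c].\tag{2.1}$$

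*Let $\varepsilon>0$. Then with probability one, for all large $n$, there is a grid of $J$ with cell lengths in $[\underline ca_n,\bar ca_n]$ such that*

$$|G_n(I)|\le\varphi(t,|I|/a_n)+6\varepsilon\qquad\text{for every cell }I\text{ and all }t\in I.\tag{2.2}$$

PROOF. Choose $c_1\in(\underline c,\bar c]$ with $\varphi\ge0$ on $J\times[\underline c,c_1]$. Choose $H$ so that every number $\ge H$ is an integer multiple of a number in $[\underline c,c_1]$. Put $H'=H+2\bar c$, take an integer $k\ge H'\max_Jf/\varepsilon^2$, and let $L=kH'$. For the rest of the proof we rescale $J$ so that $a_n$ is the unit of length.

Call an interval of length $H'$ *calm* if $|G_n(I)|\le2\varepsilon$ for all its subintervals $I$. For large $n$, every interval of length $L$ in $J$ contains a calm one. Indeed, the function $g$ of Lemma 1.1(a) has energy at most $\max_Jf/k$ on one of $k$ consecutive pieces, and there $|g(I)|\le\varepsilon$ by the Cauchy–Schwarz inequality. By Lemma 1.1(c), the two end intervals of $J$ of length $H'$ are calm.

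Cut $J$ into blocks with lengths in $[L,2L]$. Select a calm interval $C_i=[p_i,q_i]$ in each block, the first and the last lying at the ends of $J$.

Fix $i$, and let $t$ be a point of the window $[p_i,q_{i+1}]$, whose length is at most $4L$. Take the function supplied by Lemma 1.1(a) for this window, and replace its derivative by zero on $C_i\cup C_{i+1}$. The resulting $g$ satisfies $e(g)\le f(t)$, and $|G_n(I)-g(I)|\le5\varepsilon$ for all $I$ in the window. There is a point $x_0\in[q_i,p_{i+1}]$ such that $g$ has energy at most $f(t)/2$ on either side of $x_0$.

If $x_0\le x<p_{i+1}$, then (2.1) applies to $g(x+\cdot)-g(x)$. It gives a cell $I=(x,x+\ell]$ with $\underline c\le\ell\le\bar c$ and $|g(I)|\le\varphi(t,\ell)$. Starting from $x_0$, finitely many such steps lead to a point of $[p_{i+1},p_{i+1}+\bar c]$. In the same way we proceed from $x_0$ to the left until we reach $[q_i-\bar c,q_i]$. By the uniform continuity of $\varphi$, all these cells satisfy (2.2) for large $n$.

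When this has been done for every $i$, the uncovered part of $J$ consists of one subinterval of each $C_i$, of length at least $H$. Cut each of these into equal cells with length in $[\underline c,c_1]$. They satisfy (2.2) because $C_i$ is calm. □

PROOF OF THEOREM 0.1. Put $E=1+\frac14\ln(\bar c/\underline c)$ and $y_0=(2E)^{-1/2}$.

Let $y>y_0$ and $\varphi(t,\ell)=y\sqrt\ell$. By Lemma 2.1, a function $g$ violating the conclusion of (2.1) has $e(g)\ge y^2E>1/2$. So Lemma 2.2 applies, and the upper limit in the theorem is at most $y+6\varepsilon/\sqrt{\underline c}$. Now let $\varepsilon\downarrow0$ and $y\downarrow y_0$.

For the lower bound, let $\psi(s)=\min(s/\sqrt{\underline c},\sqrt s)$ and $g(s)=y_0\,\mathrm{sgn}(s)\psi(|s|)$ for $|s|\le\bar c$. Then $e(g)=2y_0^2E=1$. Take $t_n\to1/2$ as in Lemma 1.1(b). In any grid of $\Pi(\underline ca_n,\bar ca_n)$, the cell containing $t_n$ has the form $I=(t_n-ua_n,t_n+va_n]$ with $u,v\ge0$ and $\underline c\le u+v\le\bar c$. Since $\psi$ is concave and $\psi(0)=0$,

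$$G_n(I)=y_0(\psi(u)+\psi(v))+o(1)\ge y_0\sqrt{u+v}+o(1),$$

uniformly in the grid. Division by $\sqrt{u+v}$ completes the proof. □

## 3. Grids with Cells of Many Lengths

Fix $c>0$. A cell $I$ is *admissible* for a function $X$ if $|X(I)|\le c\sqrt{|I|}$. A *$c$-grid* is a grid whose cells are all admissible. In the first two lemmas $X=W$. We begin by showing that long intervals usually have a $c$-grid, however small $c$ may be.

**LEMMA 3.1.** *There is $\theta=\theta(c)>0$ such that, for all large integers $N$, the interval $[0,N]$ has a $c$-grid with integer points with probability at least $1-N^{-\theta}$.*

PROOF. Define a random set $R$ of integers recursively: $0\in R$, and $k\in R$ if $(j,k]$ is admissible for some $j\in R$ with $j<k$. The event $\{k\in R\}$ belongs to $\mathscr F_k=\sigma(W(t):t\le k)$. We must bound $\mathbb P(N\notin R)$.

Let $U_k$ and $V_k$ be the maximum and the minimum of $W$ on $R\cap[0,k]$. Consider the closed intervals with centers $W(j)$ and radii $c\sqrt{k+1-j}$, for $j\in R\cap[0,k]$. For $j>0$, the center of the $j$th lies in one of the earlier intervals. So their union is connected, and it contains $[V_k-c,U_k+c]$. Consequently

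$$V_k-c\le W(k+1)\le U_k+c\quad\Longrightarrow\quad k+1\in R.\tag{3.1}$$

Call $k+1$ an *exit* if $k\in R$ and $k+1\notin R$. For a standard normal variable $Z$, Mills' ratio gives a constant $C=C(c)$ with

$$\mathbb P(Z>d+c)\le C\,\mathbb P(d+c/2\le Z\le d+c)\qquad\text{for all }d\ge0.$$

On $\{k\in R\}$ we may take $d=U_k-W(k)$. Together with (3.1) this yields

$$\mathbb P(W(k+1)>U_k+c\mid\mathscr F_k)\le C\,\mathbb P(U_{k+1}\ge U_k+c/2\mid\mathscr F_k)\le\frac{2C}c\,\mathbb E(U_{k+1}-U_k\mid\mathscr F_k).$$

Sum over $k$ and treat $V_k$ symmetrically. The expected number of exits in $[1,N]$ is then at most $(4C/c)\,\mathbb E\max_{[0,N]}W=O(\sqrt N)$.

Choose $\eta\in(0,1)$ with $(1-\eta)\nu(c/2)>1$, and put $\ell=N^{1-\eta}$. Call an exit $k$ *long* if

$$|W(k+t)-W(k)|>(c/2)\sqrt t\qquad\text{for all }t\in[\ln^3N,\ell].$$

This condition is independent of $\mathscr F_k$. By (1.1), the probability of a long exit in $[1,N]$ is at most $N^{(1-(1-\eta)\nu(c/2))/2+o(1)}$, a negative power of $N$.

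Suppose that there is no such exit and that (1.3) holds with $T=2N$. Then each $j\in R$ with $j<N$ is followed by another point of $R$ within distance $\ell+2$. This is clear if $j+1\in R$. Otherwise $|W(j+1+t)-W(j+1)|\le(c/2)\sqrt t$ for some $t\in[\ln^3N,\ell]$. For large $N$ the integer $k=j+1+\lceil t\rceil$ then satisfies

$$|W(k)-W(j)|\le(c/2)\sqrt t+2\ln(2N)\le c\sqrt{k-j}.$$

Finally, by the arcsine law, with probability $1-O(N^{-\eta/4})$ there is a $t\in[N^{1-\eta/2},N]$ with $W(N-t)=W(N)$. Let $j$ be the last point of $R$ in $[0,N-t]$. Then

$$|W(N)-W(j)|\le\sqrt{\ell+2}\,\ln(2N)\le c\sqrt{N-j},$$

so $N\in R$. □

We now apply Lemma 3.1 on consecutive blocks and repair the failures by merging cells. A defect can be absorbed by a cell reaching far to the right or by one reaching far to the left. The two attempts are independent, and this produces the exponent $\nu(c)$.

**LEMMA 3.2.** *Let $0<\gamma<1$ and $\gamma\nu(c)>1$. There is an integer $p$ such that, as the integer $K$ tends to infinity, $[0,K^p]$ has a $c$-grid with cell lengths in $[1,K^{\gamma p}]$ with probability $1-O(K^{-2})$.*

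PROOF. Choose $c_1\in(0,c)$ and $\sigma$ with $1/\gamma<\sigma<\nu(c_1)$. Choose an integer $i$ with $i\theta\ge\sigma+3$. Since $\sigma\gamma>1$, there are integers $m$ and $p$ with

$$i<m<\gamma p,\qquad\sigma(m-i)\ge p.$$

Let $W$ be two-sided, put $N=K^i$, and call the points of $N\mathbb Z$ *sites*. Throughout, $K$ is large.

*Step 1: bad sites.* Let $B_i$ be the set of sites $x$ for which $[x,x+N]$ has no $c$-grid with integer points. Suppose that $B_j$ has been defined, where $i\le j<m$. A site $x$ is *crowded* at level $j$ if

$$10K^j<|y-x|\le4K^{j+1}\qquad\text{for some }y\in B_j.$$

It is *stuck* at level $j$ if, for all $t\in[K^j\ln^3K,\,K^{j+1}]$,

$$|W(x+5K^j+t)-W(x+5K^j)|>c_1\sqrt t\quad\text{and}\quad|W(x-5K^j)-W(x-5K^j-t)|>c_1\sqrt t.$$

Let $B_{j+1}$ consist of the sites of $B_j$ which are crowded or stuck at level $j$.

By induction, the event $\{x\in B_j\}$ depends only on the increments of $W$ in $[x-5K^j,x+5K^j]$, and its probability $q_j$ does not depend on $x$. It is therefore independent of the event that $x$ is stuck, and of $\{y\in B_j\}$ when $|y-x|>10K^j$. By scaling and (1.1), a site is stuck with probability $K^{-\nu(c_1)+o(1)}\le\frac12K^{-\sigma}$. Thus

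$$q_{j+1}\le q_j\big(\tfrac12K^{-\sigma}+8K^{j+1-i}q_j\big).$$

Lemma 3.1 gives $q_i\le K^{-3-\sigma}$. As $\sigma>1$, it follows inductively that

$$q_j\le K^{-3-\sigma(j-i+1)},\qquad K^{j+1-i}q_j\le K^{-2-\sigma}\qquad(i\le j\le m).$$

Hence, with probability $1-O(K^{-2})$, all of the following hold:

(i) $B_m$ has no site in $[0,K^p]$;

(ii) for $i\le j<m$, no site of $B_j$ lies within $2K^{j+1}$ of $0$ or of $K^p$;

(iii) (1.3) holds with $T=K^p$.

*Step 2: repair.* Assume (i)–(iii). For $j=i,\dots,m$ we construct a grid $\pi_j$ of $[0,K^p]$ with integer points and cell lengths at most $2K^j$, in which every inadmissible cell has the form $(x,x+N]$ with $x\in B_j$. By (i), $\pi_m$ will be the required grid.

For $\pi_i$, use a $c$-grid in each block $[x,x+N]$ with $x\notin B_i$, and leave the other blocks as single cells.

Given $\pi_j$, let $Y$ be a maximal subset of $(B_j\setminus B_{j+1})\cap[0,K^p]$ with mutual distances greater than $10K^j$. The sites of $Y$ are not crowded, so their mutual distances in fact exceed $4K^{j+1}$.

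Let $x\in Y$. It is not stuck, so one of the two inequalities in that definition fails for some $t\in[K^j\ln^3K,K^{j+1}]$. By symmetry suppose it is the first. Let $u$ be the last point of $\pi_j$ with $u\le x-11K^j$, and $v$ the first with $v\ge x+5K^j+t$. These points exist by (ii). They lie within $2K^{j+1}$ of $x$, and

$$t\le v-u\le t+20K^j\le2K^{j+1}.$$

By (iii),

$$|W(v)-W(u)|\le c_1\sqrt t+6pK^{j/2}\ln K\le\Big(c_1+\frac{6p}{\sqrt{\ln K}}\Big)\sqrt t\le c\sqrt{v-u}.$$

So $(u,v]$ is admissible, and the intervals belonging to different $x\in Y$ are disjoint. Form $\pi_{j+1}$ by deleting the grid points interior to these intervals. By the maximality of $Y$, each $y\in(B_j\setminus B_{j+1})\cap[0,K^p]$ lies within $10K^j$ of some $x\in Y$. Its block $(y,y+N]$ has therefore been absorbed, and $\pi_{j+1}$ has the stated properties. □

PROOF OF THE UPPER BOUND IN THEOREM 0.2. Let $c>z(\mu/(\mu-\lambda))$. Choose $\lambda<\lambda'<\mu'<\mu$ so that $\gamma=1-\lambda'/\mu'$ satisfies $\gamma\nu(c)>1$, and take $p$ from Lemma 3.2.

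By Komlós, Major and Tusnády (1975), we may assume that the partial sums $S_n$ of a sequence of independent Brownian motions satisfy

$$\sup_{0\le t\le1}|\sqrt n\,\alpha_n(t)-S_n(t)+tS_n(1)|=O(\ln^2n)\qquad\mathbb P\text{-a.s.}$$

Put $n_K=\lceil K^{p/\mu'}\rceil$. By Lemma 3.2, scaling and Borel–Cantelli, almost surely for all large $K$ there is a grid $\pi^K\in\Pi(K^{-p},K^{-(1-\gamma)p})$ with

$$|S_{n_K}(I)|\le c\sqrt{n_K|I|}\qquad\text{for all }I\in\pi^K.$$

Let $n_K\le n<n_{K+1}$. Then $K^{-p}\sim n^{-\mu'}$ and $K^{-(1-\gamma)p}\sim n^{-\lambda'}$, so $\pi^K\in\Pi(b_n,a_n)$ for large $n$. By Lemma 1.3 and Borel–Cantelli in $n$, eventually

$$|S_n(I)-S_{n_K}(I)|\le\sqrt{(n-n_K)|I|}\;p\ln K\qquad\text{whenever }|I|\ge K^{-p}.$$

Also $(n-n_K)/n=O(1/K)$ and $S_n(1)=O(\sqrt{n\ln\ln n})$. Therefore

$$\max_{I\in\pi^K}\frac{|\alpha_n(I)|}{\sqrt{|I|}}\le c+O\Big(\frac{\ln K}{\sqrt K}+\sqrt{n^{-\lambda'}\ln\ln n}+n^{(\mu'-1)/2}\ln^2n\Big)=c+o(1).\qquad\square$$

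The lower bound must cover cells too short for a Gaussian approximation, so we work with a Poisson process $\mathcal N$ of rate one. For $\kappa\ge1$ put

$$X(t)=\kappa^{-1/2}(\mathcal N(\kappa t)-\kappa t),\qquad\rho(T)=\mathbb P(X(t)\ge c\sqrt t-A\ \text{ for }0\le t\le T).$$

**LEMMA 3.3.** *Let $\sigma>\nu(c)$. There are positive constants $A$ and $C$ such that, for all $T\ge1$ and $\kappa\ge1$,*

$$C^{-1}T^{-\sigma/2}\le\rho(T)\le CT^{-1/2}.$$

PROOF. Choose $c<c_1<c_2$ with $\nu(c_2)<\sigma$. By (1.2) there is a $Q>1$ with $c_2\sqrt{Q-1}\ge c_1\sqrt Q$ and

$$\mathbb P\big(W(t)>c_2\sqrt t-(c_1-c)\ \text{ for }0\le t\le Q-1\big)>Q^{-\sigma/2}.$$

By the invariance principle there is an $s_0\ge1$ such that, for all $s\ge s_0$ and $\kappa\ge1$, the event

$$E_s=\big\{X(s+st)-X(s)\ge\sqrt s\,(c_2\sqrt t-(c_1-c))\ \text{ for }0\le t\le Q-1\big\}$$

has probability at least $Q^{-\sigma/2}$. If $X(s)\ge c_1\sqrt s$ and $E_s$ occurs, then $X(s+st)\ge\sqrt s(c+c_2\sqrt t)$. Hence $X(u)\ge c\sqrt u$ on $[s,Qs]$, and $X(Qs)\ge c_1\sqrt{Qs}$.

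After enlarging $s_0$, the central limit theorem gives $\mathbb P(X(s_0)\ge c_1\sqrt{s_0})\ge2\delta$, with $\delta>0$ independent of $\kappa$. By Kolmogorov's inequality we can choose $A$ so that $\mathbb P(\inf_{[0,s_0]}X<c\sqrt{s_0}-A)\le\delta$ for all $\kappa$. Independence of increments now gives $\rho(s_0Q^k)\ge\delta Q^{-k\sigma/2}$ for every $k\ge0$. This proves the lower bound.

For the upper bound, let $\zeta$ be the exit time of $X$ from $(-A-1,\sqrt T)$. The jumps of $X$ are positive and at most $1$. Optional stopping gives $\mathbb P(X(\zeta)\ge\sqrt T)\le(A+1)/\sqrt T$ and

$$\mathbb E\zeta=\mathbb EX(\zeta)^2\le(A+1)^2+4(A+1)\sqrt T.$$

It remains to note that $\rho(T)\le\mathbb P(X(\zeta)\ge\sqrt T)+\mathbb E\zeta/T$. □

PROOF OF THE LOWER BOUND IN THEOREM 0.2. Let $0<c<z(\mu/(\mu-\lambda))$. Choose $\sigma$ with $\nu(c)<\sigma<\mu/(\mu-\lambda)$, and take $A$ from Lemma 3.3. Put

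$$b=\max(b_n,1/n),\qquad\kappa=nb,\qquad r=\lceil a_n/b\rceil=n^{\mu-\lambda+o(1)}.$$

Given $\mathcal N(n)=n$, the process $X$ on $[0,1/b]$ has the law of $b^{-1/2}\alpha_n(b\,\cdot)$. The conditioning event has probability of order $n^{-1/2}$. Thus, as in Stute's Lemma 2.9,

$$\mathbb P(M_n(b_n,a_n)<c)\le O(\sqrt n)\;\mathbb P\big(X\text{ has a }c\text{-grid of }[0,1/b]\text{ with lengths in }[b_n/b,r]\big).\tag{3.2}$$

Call an integer $x$ with $r\le x\le1/b-r-1$ a *barrier* if

$$X(x+1)-X(x)>2A+2c+c(1+c)\tag{3.3}$$

and, for all $0\le t\le r$,

$$X(x)-X(x-t)\ge c\sqrt t-A,\qquad X(x+1+t)-X(x+1)\ge c\sqrt t-A.\tag{3.4}$$

*A barrier excludes the grids in* (3.2). Suppose that such a grid exists, and let $(x-t_1,x+1+t_2]$ be the union of its cells which meet $(x,x+1]$. Then $0\le t_1,t_2\le r$. By (3.3) and (3.4), the increment of $X$ over this union exceeds

$$c\sqrt{t_1}+c\sqrt{t_2}+2c+c(1+c).$$

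The first and the last of these cells, which may coincide, contribute at most $c\sqrt{t_1+1}+c\sqrt{t_2+1}\le c\sqrt{t_1}+c\sqrt{t_2}+2c$. Any other cell $I$ has length less than $1$, which is possible only if $b_n<b$, so that $\kappa=1$. If $I$ contains no point of the Poisson process, then $X(I)<0$. Otherwise $1-|I|\le X(I)\le c\sqrt{|I|}$, whence $1\le(1+c)\sqrt{|I|}$ and $X(I)\le c(1+c)|I|$. These cells therefore contribute at most $c(1+c)$ in all, a contradiction.

*Barriers exist.* The probability of (3.3) is bounded away from zero uniformly in $\kappa\ge1$. This follows from the central limit theorem for large $\kappa$ and is evident for bounded $\kappa$. Let $Y$ be the number of barriers among $r$ consecutive integers. With $C$ denoting constants independent of $n$, we have $\mathbb EY\ge r\rho(r)^2/C$.

If $x$ and $x+d$ are both barriers, $1\le d<r$, retain the two outer conditions in (3.4) in full and the two inner ones for $t\le(d-1)/2$. They concern disjoint intervals, so the probability of this event is at most

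$$\rho(r)^2\rho((d-1)/2)^2\le C\rho(r)^2/d.$$

Hence $\mathbb EY^2\le Cr\rho(r)^2\ln r$, and

$$\mathbb P(Y>0)\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge\frac{r^{1-\sigma}}{C\ln r}.$$

The variable $Y$ depends on the increments in an interval of length $3r$, and $[0,1/b]$ contains $n^{\lambda+o(1)}$ nonoverlapping intervals of this kind. So the probability that there is no barrier is at most

$$\exp\big(-n^{\mu-\sigma(\mu-\lambda)+o(1)}\big).$$

Since $\mu>\sigma(\mu-\lambda)$, the right side of (3.2) is summable. Borel–Cantelli gives $\liminf M_n(b_n,a_n)\ge c$ almost surely. □

*Remark 3.4.* As $z(\nu)\sim2\sqrt\nu$ for $\nu\to\infty$, the formulas of Theorems 0.1 and 0.2 both reduce to $2\sqrt{\ln a^{-1}/\ln(a/b)}$ at the ends of their ranges. We have not treated the intermediate case, in which $a_n/b_n\to\infty$ more slowly than every power of $n$.

## 4. The Best Histogram

In this section $f$ satisfies the assumptions of Theorem 0.3. Put

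$$a_n=(\ln n/n)^{1/3},\qquad y_0=\max_J|ff'|^{1/3}/w,\qquad\tau_n=(2\ln a_n^{-1}/\ln n)^{1/2}.$$

Then $(a_n)_{n\ge3}$ is a bandsequence and $\tau_n\to\tau=\sqrt{2/3}$. On a cell $I$ of length $\ell a_n$,

$$f_{n,\pi}=F(I)/|I|+a_n\tau_nG_n(I)/\ell.$$

Since $f'$ is uniformly continuous, linearization of $f$ on $I$ gives

$$a_n^{-1}\sup_I|f_{n,\pi}-f|=\tau_n\frac{|G_n(I)|}{\ell}+\frac{|f'(t)|\,\ell}2+o(1).\tag{4.1}$$

For each fixed $L$, the remainder is uniform over all samples, all cells with $0<\ell\le L$, and all $t\in I$.

**LEMMA 4.1.** *With probability one, $\limsup a_n^{-1}\inf_\pi\Delta_n(\pi)\le y_0$.*

PROOF. Let $y>y_0$. Write $h=yw(t)$ and $d=|f'(t)|$, and put $\varphi(t,\ell)=\tau^{-1}(h\ell-d\ell^2/2)$. For each $t\in J$,

$$\tau^{-2}\int_0^\infty(h-ds)_+^2\,\mathrm ds=\frac{h^3}{2d}>\frac{f(t)}2,$$

where $d=0$ gives the value $\infty$. The corresponding integrals over $[1/k,k]$ are continuous in $t$ and nondecreasing in $k$. By compactness there is a $k\ge2$ for which the strict inequality holds, for all $t$, with the integral restricted to $[1/k,k]$.

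In particular $h/d>1/k$, so $\varphi(t,1/k)>0$. Lemma 2.1 on $[1/k,\min(k,h/d)]$ verifies (2.1) with $\underline c=1/k$ and $\bar c=k$. For the grid of Lemma 2.2, the right side of (4.1) is at most $yw(t)+6k\varepsilon+o(1)$. Let $\varepsilon\downarrow0$ and then $y\downarrow y_0$. □

**LEMMA 4.2.** *With probability one, $\liminf a_n^{-1}\inf_\pi\Delta_n(\pi)\ge y_0$.*

PROOF. We may assume $y_0>0$. Let $0<y<y_0$. Choose an interior point $t_0$ of $J$ and $\delta>0$ so that $d=|f'(t_0)|$ and $h=yw(t_0)+3\delta$ satisfy $h^3\le f(t_0)d$. Put

$$\eta=\delta/d,\qquad L_0=1+4y\max_Jw/d,\qquad L=L_0+\eta.$$

Define $g$ on $[-L,L]$ by $g(0)=0$ and $g'(s)=\tau^{-1}(h-d|s|)_+$. Then $e(g)\le h^3/d\le f(t_0)$. Take $t_n\to t_0$ as in Lemma 1.1(b).

Suppose that $n$ is large and that $\Delta_n(\pi)\le ya_n$ for some grid $\pi$. Use the coordinate $s=(t-t_n)/a_n$, and consider the cells $I$ which meet $[-\eta,\eta]$. On each of them $f$ oscillates by at most $2ya_n\max_Jw$, while $|f'|\ge d/2$ near $t_0$. So each has length $\ell\le L_0$. By (4.1),

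$$\tau\,G_{n,t_n}(I)\le\ell\,(h-2\delta-d\ell/2).$$

On the other hand $\int_I|s|\,\mathrm ds\le\eta\ell+\ell^2/2$, so that

$$\tau\,g(I)\ge\ell\,(h-\delta-d\ell/2).$$

The difference is at least $\delta\ell$. We may sum this over the cells, however short or numerous they are. Their union $V$ is an interval with $[-\eta,\eta]\subset V\subset[-L,L]$, and we obtain

$$g(V)-G_{n,t_n}(V)\ge2\delta\eta/\tau.$$

For large $n$ this contradicts the choice of $t_n$. □

To find the grid from the data we need a pilot estimate with error $o(a_n)$. We obtain it by the method of Lepskii (1990). Let $\|\cdot\|$ be the supremum norm on $J$, and let

$$\tilde f_{n,k}(t)=\frac{F_n(t+ka_n/2)-F_n(t-ka_n/2)}{ka_n}$$

be the naive estimator with window $ka_n$. Let $\hat k_n$ be the largest integer $k\le n$ such that

$$\|\tilde f_{n,k}-\tilde f_{n,j}\|\le2a_n\sqrt{\|\tilde f_{n,1}\|/j}\qquad\text{for }j=1,\dots,k,\tag{4.2}$$

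and put $\tilde f_n=\tilde f_{n,\hat k_n}$.

**LEMMA 4.3.** *With probability one, $\|\tilde f_n-f\|=o(a_n)$.*

PROOF. For fixed $k$ the bias of $\tilde f_{n,k}$ is $o(a_n)$ uniformly on $J$, because the window is symmetric and $f'$ is continuous. Lemma 1.1(a), applied on a slightly larger interval, and the Cauchy–Schwarz inequality give

$$\limsup_{n\to\infty}a_n^{-1}\|\tilde f_{n,k}-f\|\le\tau\sqrt{\|f\|/k}\qquad\mathbb P\text{-a.s.}$$

Since $\tau<1$, each fixed $k$ eventually satisfies (4.2). Hence $\hat k_n\to\infty$. For each fixed $j$, (4.2) now yields $\limsup a_n^{-1}\|\tilde f_n-f\|\le3\sqrt{\|f\|/j}$. Let $j\to\infty$. □

PROOF OF THEOREM 0.3. The first assertion follows from Lemmas 4.1 and 4.2.

As $F_n$ is right continuous and $f$ and $w$ are continuous, $\inf_\pi\Delta_n(\pi)$ is unchanged if only grids with rational interior points are allowed. Enumerate these grids. Let $\hat\pi_n$ be the first one for which $\sup|f_{n,\pi}-\tilde f_n|/w$ is within $1/n$ of its infimum over them. By the triangle inequality and Lemma 4.3,

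$$\Delta_n(\hat\pi_n)\le\inf_\pi\Delta_n(\pi)+\frac{2\|\tilde f_n-f\|}{\min_Jw}+\frac1n=\inf_\pi\Delta_n(\pi)+o(a_n)\qquad\mathbb P\text{-a.s.}\qquad\square$$
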